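# The Gambler's Problem Is Computationally Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gambler's problem with the coin replaced by a finite list of unfavorable games, each with at most seven outcomes. The state is still one number, the dynamics are linear, and the only reward is for reaching the target. We prove that the optimal value function can simulate any alternating Turing machine. For every rational discount factor in $(0,1]$, this gives one fixed casino in which comparing the value with a rational threshold is undecidable and no optimal policy is computable. Computing the value to a given number of bits is PSPACE-hard, and PSPACE-complete under discounting. Unless PSPACE has polynomial-size circuits, ReLU networks of any depth need more than polylogarithmically many bits in $1/\epsilon$ to approximate this function with mean error $\epsilon$.

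## 1 Introduction

The Gambler's problem (Sutton & Barto, 2018, Example 4.3) asks how to stake capital on an unfavorable coin so as to reach a target. Wang et al. (2020) wrote its optimal value function as a series in the binary digits of the capital and described its fractal structure. They took this as evidence that very simple Markov decision processes (MDPs) have value functions that are hard to represent, and they asked how far the phenomenon extends.

For the coin, the difficulty is geometric only. The series yields $k$ bits of the value in time polynomial in $k$, and bold play is optimal (Dubins & Savage, 1965; Klugman, 1977). A house limit can spoil bold play (Heath et al., 1972; Schweinsberg, 2005), but those results do not give computational hardness either.

We show that such hardness appears when the gambler chooses among finitely many unfavorable games, that is, in a casino in the sense of Dubins and Savage. Below, $v$ is the optimal value function. The casino is fixed and is not part of the input.

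**Theorem 10.** *For every rational $0<\gamma\le1$ there is a casino, whose games have at most seven outcomes, with the following properties.*

- *It is undecidable whether $v(s)\ge r$ for given rationals $s$ and $r$.*
- *There is a computable sequence of rational capitals, each admitting an optimal bet, on which no algorithm always names the game of an optimal bet.*
- *Given a rational $s$ and $k$ in unary, approximating $v(s)$ within $2^{-k}$ is PSPACE-hard. If $\gamma<1$, this can be done in polynomial space, and finding a bet with regret at most $2^{-k}$ is also PSPACE-hard.*

The hardness carries over to the integrated error that Wang et al. use to assess function approximation.

**Corollary 11.** *In this casino, suppose that for every $k$ there is a ReLU network $\bar v_k$ with rational weights, described by $k^{O(1)}$ bits, such that $\int_0^1|v-\bar v_k|\le2^{-k}$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

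Both statements follow from a simulation result, Theorem 9. It assigns a capital to each configuration of a machine. At that capital, $v$ touches a fixed line exactly when the machine never rejects. Rejection within $h$ steps leaves a gap of at least $2^{-O(h+1)}$.

**Intuitive description of the construction.** A casino has no control states. Every game is available at every capital and with every affordable stake, so all unintended uses of a game must be made unprofitable.

We build a piecewise linear upper bound for the value, together with games that conserve it only near one intended capital and stake. Some of these games conserve the bound on a small two-dimensional set of capitals and stakes. For those games, the choice of stake acts as an existential quantifier over a real number. The random outcome acts as a conjunction, because the bound is attained only if it is attained after every outcome. These operations suffice to split one number into two stacks, check the split, and update the stacks.

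**Origins of the ideas.** Bounding the value by a function that no bet increases in expectation is the method of Dubins & Savage (1965). Chance serves as a universal quantifier in Papadimitriou (1985). Stacks are stored as real numbers by Koiran et al. (1994) and Siegelmann & Sontag (1995), who use more than one coordinate. Recovering two numbers with restricted digits from their sum is inspired by Jeż & Okhotin (2011). The new step is to realize these operations inside a casino.

### 1.1 Preliminaries

A *game* is a random variable $X$ with finitely many rational values, rational probabilities, least value $-1$, and $\mathbb EX<0$. A *casino* is a finite list of games.

At capital $0<s<1$, a *bet* consists of a game and a stake $0<a\le s$, and it leads to capital $s+aX$. Play ends with reward $0$ at capital $0$, and with reward $1$ at any capital of at least $1$. Overshooting the target is allowed, as in Dubins & Savage (1965), and our construction uses this. The optimal discounted expected reward is $v(s)$.

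Value iteration starts from the indicator $v_0$ of $[1,\infty)$, keeps the terminal values, and sets

$$v_{h+1}(s)=\sup_{X,\ 0\le a\le s}\gamma\,\mathbb E\,v_h(s+aX).$$

Allowing $a=0$ here does not affect the limit. The functions $v_h$ are nondecreasing in $s$ and increase to $v$.

The *regret* of a bet is $v(s)-\gamma\mathbb Ev(s+aX)\ge0$. A bet is *optimal* if its regret is zero. A policy that is optimal from $s$ must begin with an optimal bet. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

### 1.2 Implications

The first implication concerns function approximation. The lower bounds of Wang et al. (2020) apply to piecewise constant functions and to functions with a given Lipschitz constant. They leave room for small deep networks, whose Lipschitz constants can be exponentially large. Dong et al. (2020) construct one-dimensional MDPs that are hard for shallow networks, but the values there have explicit digit formulas. Corollary 11 has no restriction on depth. It concerns high accuracy, since every monotone function into $[0,1]$ has an $\epsilon$-approximation in $L^1$ with $O(1/\epsilon)$ pieces.

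The second implication concerns the source of hardness. Complexity bounds for representing values and policies are known for families of succinctly described MDPs of growing size (Liberatore, 2004; Zhu et al., 2024; Feng & Zhong, 2024). Brázdil et al. (2013) prove NP-hardness for a wealth model whose control states are part of the input. Theorem 10 needs just one MDP with one real state variable.

The third implication concerns policies. In a finite discounted MDP, enough rounds of value iteration identify an optimal action. In our casino no algorithm does so, even when $\gamma<1$ and value iteration converges geometrically. For solvency games, a different gambling model with fixed stakes, Guilmant et al. (2026) exhibit aperiodic optimal strategies and ask whether computable ones always exist. Theorem 10 answers the analogous question for casinos in the negative.

## 2 Discounted Case

We begin with the upper bound. A discounted value function can be discontinuous, so the proof uses a grid on which rounding is exact.

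**Proposition 1.** *Fix a casino and a rational $\gamma<1$. Given a rational $s$ and $k$ in unary, $v(s)$ can be approximated within $2^{-k}$ in polynomial space.*

*Proof.* Since $0\le v-v_h\le\gamma^h$, it suffices to compute $v_h(s)$ for some $h=O(k)$. Let $\Lambda$ be a common denominator of the numbers $X_i/(X_i-X_l)$, where $X_i>0>X_l$ are outcomes of one game. We claim that $v_h$ is constant on each interval $[b\Lambda^{-h},(b+1)\Lambda^{-h})$ with $b$ a nonnegative integer.

This holds for $h=0$. Assume it for $h$, and let $s<1$. Then $v_{h+1}(s)$ is the maximum of $\gamma\sum_ip_iv_h(c_i)$ over games and over tuples $c_i\in\Lambda^{-h}\mathbb Z\cap[0,1]$ for which some $a\ge0$ satisfies $s+aX_i\ge c_i$ for all $i$. Eliminating $a$ gives the conditions

$$s\ge c_l\quad(X_l\le0),\qquad s\ge\frac{X_ic_l-X_lc_i}{X_i-X_l}\quad(X_i>0>X_l).$$

All thresholds are multiples of $\Lambda^{-h-1}$, which proves the claim. Depth-first evaluation of this recursion has depth $h$ and stores polynomially many bits per level. ∎

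## 3 Setting

We translate machines into rule systems, and rule systems into games.

**Machines.** A *machine* has finitely many states and two stacks. Each stack is an infinite binary sequence with finitely many ones. There are four kinds of states.

- A *deterministic* state reads the two top bits, replaces them by words $e,e'$ with $|e|\ne|e'|$, and changes the state.
- An *existential* state has two successor states and leaves the stacks unchanged.
- A *universal* state also has two successor states and leaves the stacks unchanged.
- A *rejecting* state has no successor.

A rejecting configuration *rejects within $h$ steps* for every $h\ge0$. A deterministic or existential configuration rejects within $h+1$ steps if all its successors reject within $h$ steps. A universal configuration does so if at least one successor does. A configuration *survives* if it rejects within no finite number of steps.

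An alternating Turing machine with one binary tape is a machine in this sense. The stacks hold the two halves of the tape, a head movement has $\{|e|,|e'|\}=\{0,2\}$, and acceptance is replaced by an infinite loop.

**Rule systems.** A *rule system* has finitely many predicate symbols, including a special symbol $O$, and finitely many rules

$$P(t)\ \Leftarrow\ P_1(f_1(t,u))\wedge\dots\wedge P_k(f_k(t,u)),\qquad 1\le k\le3.$$

The *head* $P$ differs from $O$. The $f_i$ are rational affine functions, and the linear parts of $t,f_1,\dots,f_k$ are pairwise linearly independent.

A *model* is a family of sets $F_P\subseteq[-1,1]$ with $F_O=\{0\}$ and the following property. For every $P\ne O$ and $t\in F_P$, some rule with head $P$ and some $u\in[-1,1]$ satisfy $f_i(t,u)\in F_{P_i}$ for all $i$. Circular justifications are allowed.

**Templates.** Put $\Gamma=1/\gamma$, and rescale capital so that the target is $N=20$. A *template* consists of a source $\sigma$ and landing points $y_i$ with probabilities $p_i$. Its lowest landing point $z_0<\sigma$ has probability $p$. Its highest landing point is $N$ and has probability $\pi$. The template defines the game with outcomes $(y_i-\sigma)/(\sigma-z_0)$.

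A bet in this game is the same as an increasing affine map $T$ with $Tz_0\ge0$ and $T\sigma<N$. It moves the capital from $T\sigma$ to $Ty_i$ with probability $p_i$. For a bet $T$ we write $\lambda$ for its slope, and

$$s=T\sigma,\quad z=Tz_0,\quad j=TN,\quad a=s-z,\quad \|T\|=|z-z_0|+|j-N|.$$

Thus $a$ is the stake, and the pair $(z,j)$ determines $T$. No point of $[z_0,N]$ is moved by more than $\|T\|$.

## 4 Analysis

Section 4.1 constructs the upper bound and the games. Section 4.2 determines where the value attains the bound. Section 4.3 simulates machines.

### 4.1 Analysis of the Games

In this subsection, implied constants depend only on $\gamma$, and $n$ is an integer that is sufficiently large in terms of $\gamma$. Put

$$\rho=n^4,\qquad \ell=n^{-20},\qquad Y=1-\frac{\gamma}{2\rho^2},\qquad N'=N-n^{-5}.$$

Let $0<\zeta\le\ell^2$ be rational. Define a continuous function $W$ by $W(0)=0$ and the following slopes.

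| Interval | Slope |
|---|---|
| $[0,\zeta]$ | $1/(2\rho)$ |
| $[\zeta,2\zeta]$ | $3/(2\rho)$ |
| $[2\zeta,3\zeta]$ | $1/\rho$ |
| $[3\zeta,1/2]$ | $1/2$ |
| $[Y-\ell,Y]$ | $\rho$ |
| $[1-\ell,1]$ | $4\Gamma\rho$ |
| the rest of $[1/2,2]$ | $1$ |
| $[2,N']$ | $n^6$ |
| $[N',N]$ | $n^{12}$ |
| $[N,\infty)$ | $0$ |

Let $L_0,L_1,L_2$ be the affine functions that agree with $W$ on $[2\zeta,3\zeta]$, $[1/2,Y-\ell]$ and $[Y-\ell,Y]$, respectively. Then $L_0(y)=y/\rho$, and $W\le L_0$ on $[0,3\zeta]$. Also,

$$W(y)=y-\tfrac14+O(\rho\ell)\ \text{ on }[\tfrac12,2],\qquad W(N)=(1+O(1/n))\,n^7.\tag{1}$$

The *slack* of a bet is

$$S(T)=\Gamma W(T\sigma)-\sum_ip_iW(Ty_i).$$

Define $p_*,w_*,\pi_*$ by

$$p_*+w_*+\pi_*=\tfrac12,\qquad \frac{p_*}\rho+w_*\rho=\Gamma-\tfrac12,\qquad \pi_*W(N)=(\Gamma-\tfrac12)L_1(0)-w_*L_2(0).\tag{2}$$

Here $L_1(0)=-1/4+O(\zeta)$ and $L_2(0)=-\rho+O(1)$. The last two equations make $w_*$ and $\pi_*$ affine functions of $p_*$ that are positive and $O(1/\rho)$ on $[0,1]$. Hence (2) has a positive rational solution with $p_*=1/2-O(1/\rho)$.

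Define $A$ by

$$(\Gamma-\tfrac12)A=\frac{p_*}{\rho}\,3\zeta+w_*\rho\,(Y-\ell/16).$$

By (2), $A$ is a convex combination of $3\zeta$ and $Y-\ell/16$, and $Y-A=\Theta(1/\rho)$. We use the three intervals

$$Z=[2\zeta,3\zeta],\qquad B=[Y-\ell/2,Y],\qquad U=[A-\ell/128,A+\ell/128].$$

The computation will take place in $U$, where $W=L_1$. There are four types of templates, all with rational data.

**Type (I).** The source lies in $U\cup\{1\}$. The landing points are $0$ and $N$, and $\pi=\Gamma W(\sigma)/W(N)$.

**Type (II).** The source lies in $B$. The landing points are $3\zeta$, $1$ and $N$. With $\eta=(1-\sigma)/(1-3\zeta)$, we set $p=\Gamma\rho^2\eta$ and determine $\pi$ by $S(\mathrm{id})=0$.

**Type (III).** The source lies in $U$. Up to three *payload* points in $U$, with mean $\bar y$, share probability $1/2$ equally. The other landing points are $3\zeta,Y,y',N$, with probabilities $p_*,\ 3w_*/4,\ w_*/4,\ \pi_*$. The point $y'$ is determined by

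$$\Gamma\sigma=\frac{p_*}{\rho}\,3\zeta+w_*\rho\,\frac{3Y+y'}4+\frac{\bar y}2.$$

Comparison with the definition of $A$ gives $|y'-(Y-\ell/4)|\le\ell/8$. Comparing coefficients with the help of (2) shows that every affine map $T$ satisfies

$$\Gamma L_1(T\sigma)=p_*L_0(T(3\zeta))+\tfrac34w_*L_2(TY)+\tfrac14w_*L_2(Ty')+\tfrac12L_1(T\bar y)+\pi_*W(N).\tag{3}$$

**Type (IV).** The source lies in $Z$. The landing points are $0$, $y_0=Y-\ell/2$ and $N$. The point $y_0$ has probability $w=\Gamma\sigma/(\rho^2y_0)$, and $\pi$ is determined by $S(\mathrm{id})=0$.

For types (I)–(III), call the landing points other than $z_0$ and $N$ *near*. Put $g=\Gamma-\sum_{\rm near}p_i=\Gamma-1+p+\pi$.

**Claim 2.** *Every template above defines a game.*

*(a) For types (I)–(III), the source and the near points are $1-O(1/\rho)$, and*

$$p\ge\tfrac13,\qquad\sum_{\rm near}p_i(y_i-\sigma)_+=O(n^{-8}),\qquad\pi W(N)=\tfrac34g+O(1/\rho),\qquad\pi=\Theta(n^{-7}).$$

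*For type (IV), $w=\Theta(\sigma n^{-8})$ and $\pi=\Theta(\sigma n^{-11})$.*

*(b) The following bets have $S(T)=0$ and $j\ge N$. Apart from the payload, they land in $\{0,1\}\cup Z\cup B\cup[N,\infty)$.*

- *Type (I): $T=\mathrm{id}$.*
- *Type (II): $T(1)=1$ and $z\in Z$. The sources of these bets fill $[\sigma-\eta\zeta,\sigma]$.*
- *Type (III): $z\ge2\zeta$, $j\ge N$ and $TY\le Y$.*
- *Type (IV): $z=0$ and $s\in[\sigma,\sigma Y/y_0]\cap Z$.*

*Proof.* All types have $S(\mathrm{id})=0$, by definition or by (3). For type (II), $p=1/2+O(n^{-12})$, so by (1) the equation for $\pi$ has a positive solution. For type (IV), $\pi W(N)=(\Gamma\sigma/\rho)(1-O(1/\rho))$.

In type (II), $1-\sigma=O(\rho^{-2})$. In type (III), $w_*(Y-\sigma)=O(\rho^{-2})$, and the payload lies within $\ell$ of $\sigma$. The formula for $\pi W(N)$ follows from $S(\mathrm{id})=0$ and (1). This proves (a). These estimates also show that all probabilities are positive and that $\sum p_iy_i<\sigma$.

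For (b), type (II) has $s-\sigma=\eta(z-3\zeta)$, so $S=(\Gamma\rho\eta-p/\rho)(z-3\zeta)=0$. In type (III), the conditions force $z\le3\zeta$, and every point of $[3\zeta,Y]$ moves down by an amount in $[0,\zeta]$. Thus $W$ agrees with the affine functions in (3). Type (IV) has $S=(\lambda-1)(\Gamma\sigma/\rho-w\rho y_0)=0$. ∎

The next two lemmas cover all bets. Let $m=(W(s)-W(z))/a$ be the mean slope of $W$ on $[z,s]$. The table of slopes gives

$$m\ge\frac1{2\rho}\ \text{ always},\qquad m\ge\frac18\ \text{ if }s\ge4\zeta,\qquad m\ge\frac{n^6}3\ \text{ if }s\ge3.\tag{4}$$

**Lemma 3 (Localization).** *Every bet of type (I), (II) or (III) satisfies*

$$S(T)\ge\frac1{8\rho}\min\big\{a,\ (\|T\|-22z_0)_+\big\}.$$

*Proof.* Dropping the term $(\Gamma-1)W(z)\ge0$ gives

$$S\ge g\,ma-\sum_{\rm near}p_i\big(W(Ty_i)-W(s)\big)-\pi\big(W(j)-W(z)\big).\tag{5}$$

The near points land in $s+O(a/\rho)$, and $j-z=O(a)$. Consider the ranges $s<4\zeta$, $4\zeta\le s<3$ and $s\ge3$. The slopes of $W$ between $s$ and the images of the near points are at most $1$, $n^6$ and $n^{12}$, respectively. By (4), each bound is $O(n^6m)$. Claim 2 therefore bounds the sum in (5) above by $O(ma/n^2)$.

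The same slope bounds hold on $[z,j]$ unless $s<3$ and $j>N'$. Outside that case the last term of (5) is $O(ma/n)$, and $S\ge ma/4\ge a/(8\rho)$.

Now let $s<3$ and $j>N'$. Then $a\ge1-z/20-O(1/\rho)$, and (5) yields

$$S\ge g\Big[(1-O(n^{-2}))\big(W(s)-W(z)\big)-\tfrac34\Big]-O(1/\rho).$$

If $z\ge1/2$, then $W(s)-W(z)\ge a\ge0.84$. If $z\le1/2$, then $W(s)-W(z)\ge s-z/2-1/4-O(\zeta)$, which is at least $0.79$ when $z\ge1/10$ or $s\ge11/10$. In these cases $S\ge1/100\ge a/300$.

It remains to treat $z<1/10$, $s<11/10$ and $j>N'$. In this region we prove

$$S\ge(\|T\|-22z_0)_+/460.\tag{6}$$

If $j<N$, raise $j$ to $N$ while keeping $z$ fixed. The new bet $T'$ stays in the region, no landing point moves down, and the source rises by at most $N-j$. Hence

$$S(T)-S(T')\ge(\pi n^{12}-4\Gamma^2\rho)(N-j)\ge N-j=\|T\|-\|T'\|.$$

We may therefore assume $j\ge N$. Then no point of $[z_0,N]$ moves down by more than $z_0$, and the images of the source and the near points lie in $[1/2,2]$.

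Let $y_1$ be $\sigma$, $1$ or $Y$ for types (I), (II) and (III), respectively. Put $\xi=z-z_0$ and $\omega=Ty_1-y_1$. Then $\omega=(1-\theta)\xi+\theta(j-N)$ with $1/21\le\theta\le1/20$. Consequently,

$$\xi_+\le1.1\,\omega_+,\qquad\|T\|\le23\,\omega_++22z_0.$$

So (6) follows once we show $S\ge\omega_+/20$.

**Case (I).** Here $\omega\ge0$ and $W(z)\le z/2$. Thus $S\ge\omega-\xi/2\ge\omega/20$.

**Case (II).** Let $p_1=1/2+O(n^{-7})$ be the probability of the landing point $1$. We have

$$s-\sigma=\eta\xi+(1-\eta)\omega,\qquad W(z)-W(z_0)\le\xi_+/2-\xi_-/\rho.$$

If $\omega\le0$, then $\xi\le0$, $s\in[Y-\ell,Y]$ and $T(1)\in[1-\ell,1]$. The terms in $\xi$ cancel because $p=\Gamma\rho^2\eta$. This leaves $S\ge\Gamma\rho(1-\eta-4p_1)\omega\ge0$.

If $\omega>0$, then $W(s)-W(\sigma)\ge-\rho\eta\xi_-+(1-\eta)\omega$. The terms in $\xi_-$ cancel again, and

$$S\ge\big(\Gamma(1-\eta)-p_1\big)\omega-p\xi_+/2\ge\omega/20.$$

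**Case (III).** First suppose $TY\le1-\ell$. Since $Y-A=\Theta(1/\rho)$ and $1-Y=O(\rho^{-2})$, the images of the source and the payload lie where $W=L_1$. At $TY$ and $Ty'$ we have $W(y)=L_2(y)-(\rho-1)(y-Y)_+$. Also $W(z)\le L_0(z)+\xi_+/2$. Subtracting (3) gives

$$S\ge\tfrac34w_*(\rho-1)\,\omega_+-\tfrac12p_*\xi_+\ge\big(0.1-O(1/\rho)\big)\,\omega_+.$$

If $TY>1-\ell$, the same formulas hold with an error of $O(\rho\ell)=O(n^{-16})$. In this case $\omega\ge1-\ell-Y=\Theta(n^{-8})$, so the error is absorbed. ∎

**Lemma 4.** *Every bet of type (IV) has $S(T)\ge0$. If $s\ge4\zeta$, then $S(T)\ge a/16$.*

*Proof.* Let $m_1$ and $m_2$ be the mean slopes of $W$ on $[z,Ty_0]$ and $[z,j]$. Since $\lambda=a/\sigma$, Claim 2 gives

$$S\ge\Gamma ma-O(an^{-8}m_1)-O(an^{-11}m_2).\tag{7}$$

Suppose $s\ge4\zeta$. If $z\ge2$, then $m\ge n^6$ and $m_1,m_2\le n^{12}$. If $z<2$, then $m\ge1/8$ and $m_1,m_2=O(n^7)$. Either way, $S\ge ma/2\ge a/16$.

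Suppose $s<4\zeta$. Then $\lambda<2$ and $Ty_0\le2$. If $j\le N'$, then $m_1\le1$ and $m_2\le n^6$, so (7) and (4) give $S\ge0$. If $N'<j<N$, raising $j$ to $N$ with $z$ fixed lowers $S$ by at least $(\pi n^{12}-\Gamma\sigma)(N-j)\ge0$. It thus suffices to treat $s<4\zeta$ and $j\ge N$, where $\lambda\ge1-z/N$.

Put $\psi=W-L_0$. For $z\le4\zeta$ and $2\zeta\le b\le6\zeta$, we have $\psi(z+b)-\psi(z)\ge z/(2\rho)$, by the following three cases.

- If $z\le\zeta$, then $\psi(z)=-z/(2\rho)$ and $\psi(z+b)\ge0$.
- If $\zeta\le z\le2\zeta$, then $\psi(z)=-(2\zeta-z)/(2\rho)$ and $\psi(z+b)\ge(z-\zeta)/4$.
- If $z\ge2\zeta$, the difference is at least $\zeta/4$.

Take $b=\max\{\lambda,1\}\sigma=a+O(\zeta z)$. This gives

$$W(s)-W(z)\ge\lambda\sigma/\rho+z/(2\rho)-O(\zeta z).$$

Next, $Ty_0\in[y_0,2]$, and $W\le L_2$ on this interval because $4\Gamma\rho\ell<(\rho-1)(1-\ell-Y)$. Put $\mu=\Gamma\sigma/\rho$, so that $\mu=w\rho y_0=wW(y_0)+\pi W(N)$. Then

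$$S\ge\Gamma\big(W(s)-W(z)\big)-w\rho\big(z+(\lambda-1)y_0\big)-\mu\ge\frac z{2\rho}-O(\zeta z)\ge0.\qquad∎$$

### 4.2 Analysis of the Bellman Equation

Consider any casino made of finitely many of these templates. From now on, constants may depend on the casino. Put

$$V(s)=W(N)\,v(s/N),\qquad V_h(s)=W(N)\,v_h(s/N),\qquad D=W-V.$$

Every bet has $S\ge0$, so induction gives $V_h\le W$. Hence $D\ge0$, with $D=0$ at terminal capitals. For a bet $T$ define

$$\Delta(T)=W(s)-\gamma\sum_ip_iV(Ty_i)=\gamma\Big(S(T)+\sum_ip_iD(Ty_i)\Big).\tag{8}$$

The regret of $T$, in these units, is $\Delta(T)-D(s)$.

**Lemma 5 (Attainment).** *Let $F\subseteq(0,N)$. Suppose that at each $s\in F$ some bet has $S=0$ and $j\ge N$, and lands only in $F$ or at terminal capitals. Then $D=0$ on $F$, and these bets are optimal.*

*Proof.* Let $\pi_{\min}>0$ be the least $\pi$ in the casino. For $s\in F$, we have $D(s)\le\Delta(T)\le(1-\pi_{\min})\sup_FD$. So $\sup_FD=0$, and then $\Delta(T)=0$. ∎

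Call a bet of type (I)–(III) *tight* if $\|T\|\le70\zeta$, and a bet of type (IV) *tight* if $s<4\zeta$. By Lemmas 3 and 4, all other bets have $S\ge ca$ for a constant $c>0$. Since $W$ is Lipschitz, we also have $S\ge(\Gamma-1)W(s)-O(a)$. Combining the two bounds gives a constant $c_1>0$ with

$$S(T)\ge c_1\big(a+(\Gamma-1)s\big)\qquad\text{whenever $T$ is not tight.}\tag{9}$$

The next lemma shows that a long sequence of small bets cannot substitute for a tight bet.

**Lemma 6 (Stability).** *Let $\epsilon>0$ be sufficiently small, let $s_0\in U$, and suppose $D(s_0)\le\epsilon$. Then there is a tight bet $T$ for which $|T\sigma-s_0|$, $S(T)$ and all $D(Ty_i)$ are $O(\epsilon)$.*

*Proof.* For a small constant $0<c_2\le1/(2\rho)$, define

$$\phi(s)=\min\Big\{c_2s,\ \ c_2(N-s)_+,\ \ \inf_{T\text{ tight}}\big(c_2|s-T\sigma|+\Delta(T)\big)\Big\}.$$

This function is nonnegative and $c_2$-Lipschitz, and it vanishes at terminal capitals. We prove $V_h\le W-\phi$ by induction. The case $h=0$ follows from (4), and a zero stake clearly preserves the bound.

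For a tight bet at $s$, the inequality $V_h\le V$ gives

$$\gamma\sum_ip_iV_h(Ty_i)\le W(s)-\Delta(T)\le W(s)-\phi(s).$$

For any other bet, the induction hypothesis gives

$$\gamma\sum_ip_iV_h(Ty_i)\le W(s)-\phi(s)-\gamma\Big(S(T)-(\Gamma-1)\phi(s)-c_2a\,\mathbb E|X|\Big).$$

By (9), the bracket is nonnegative when $c_2$ is small enough. This completes the induction, so $\phi\le D$.

On $U$, the first two terms defining $\phi$ are at least $c_2/2$. For $\epsilon<c_2/2$, some tight bet therefore has $c_2|s_0-T\sigma|+\Delta(T)\le2\epsilon$. Apply (8). ∎

**Proposition 7 (Embedding).** *For every rule system there is a casino of the above templates, with a separate game assigned to each rule. There are also increasing rational affine maps $\iota_P$ with $\iota_P([-1,1])\subseteq U$, Lipschitz functions $d_P:\mathbb R\to[0,\infty)$, and a constant $C$, such that the following hold for $0<\epsilon\le1/C$.*

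*(a) If $|t|\le1$, then $d_P(t)\le D(\iota_P(t))$.*

*(b) If $t\in F_P$ in some model, then $D(\iota_P(t))=0$, and an optimal bet exists at $\iota_P(t)$.*

*(c) Suppose $d_P(t)\le\epsilon$. Then $|t|\le C$. If $P=O$, then $|t|\le C\epsilon$. Otherwise, some rule with head $P$ and some real $u$ satisfy $d_{P_i}(f_i(t,u))\le C\epsilon$ for all $i$.*

*(d) Let $P\ne O$ and $t\in F_P$ in some model. Suppose a bet at $\iota_P(t)$ has regret at most $\epsilon$, and is optimal if $\gamma=1$. Then its game is assigned to a rule with head $P$, and the conclusion of (c) holds for that rule.*

*Proof.* **Step 1: positions.** Give the predicates distinct rational positions $x_P$, and process the rules one at a time. After substituting $b_1t+b_2u$ for $u$, with suitable rationals $b_1$ and $b_2\ne0$, we can write

$$f_i=\alpha_i(t+\kappa_iu)+\delta_i,\qquad\alpha_i\ne0.$$

By pairwise independence, the $\kappa_i$ are distinct and nonzero. Choose $b_2$ so that the positions $x_P+\kappa_i$ are unused, and put new predicates $E_i$ there.

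Write $\alpha_i=\alpha_i'\alpha_i''$ with rational factors different from $1$, and introduce another new predicate $E_i'$. Replace the rule by one *split*,

$$P(t)\Leftarrow\bigwedge_iE_i\big(t+(x_{E_i}-x_P)u\big),$$

and the *moves* $E_i(t)\Leftarrow E_i'(\alpha_i't)$ and $E_i'(t)\Leftarrow P_i(\alpha_i''t+\delta_i)$. Each new predicate is the head of exactly one move.

The *center* of a move $E(t)\Leftarrow R(\alpha t+\delta)$ is $(x_R-\alpha x_E)/(1-\alpha)$. We count centers as positions too. As functions of $x_{E_i'}$, the two new centers are nonconstant and affine. Their unique fixed points are $x_{E_i}$ and $x_{P_i}$, which differ. So all but finitely many choices of $x_{E_i'}$ keep all positions distinct. At the end, rescale the positions, and $u$ accordingly, so that all positions lie in $[-\ell/256,\ell/256]$.

**Step 2: the casino.** Choose $\zeta$ so that distinct positions differ by more than $1000\zeta$. The *cell* of a position $x$ is the interval of radius $100\zeta$ about $A+x$. For a sufficiently small rational $\beta>0$, put

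$$\iota_P(t)=A+x_P+\beta t.$$

The *anchors* of a split are the points $\iota_{E_i}(0)$. The anchors of a move $E(t)\Leftarrow R(\alpha t+\delta)$ are $\iota_R(\delta)$ and its *pivot* $o$, defined by

$$\iota_R(\delta)=\alpha\,\iota_E(0)+(1-\alpha)\,o.$$

The pivot belongs to the cell of the center. For small $\beta$, each anchor is within $\zeta$ of the midpoint of its cell.

Let $T_0$ be the affine map with $T_0(3\zeta)=5\zeta/2$ and $T_0N=N+\zeta$. It satisfies the type (III) conditions of Claim 2(b) strictly. The casino consists of three groups of templates.

1. For each split or move with head $P$, take the type (III) template with source $T_0^{-1}\iota_P(0)$ whose payload is the $T_0$-preimage of the anchors. A rule is assigned the game of its split.
2. Take type (I) templates with sources $1$, $\iota_O(0)$ and each pivot.
3. Take finitely many templates of types (II) and (IV) such that the sources of the bets in Claim 2(b) cover $B$ and $Z$. This is possible because $\eta\ge1-Y>0$ and $Y/y_0>1$.

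Every bet in the first group can be written as $T_{t,u}\circ T_0$, where

$$T_{t,u}(y)=y+\beta t+\beta u\,(y-\iota_P(0)).$$

Its source is $\iota_P(t)$. The payload of a split lands at the points

$$\iota_{E_i}\big(t+(x_{E_i}-x_P)u\big).\tag{10}$$

Since affine maps preserve affine combinations, the payload of a move lands at

$$o'=T_{t,u}(o)\qquad\text{and}\qquad\iota_R(\alpha t+\delta)+(1-\alpha)(o'-o).\tag{11}$$

**Step 3: proof of (b).** Extend a model to the new predicates by taking preimages under the moves. Let $F$ be the union of $Z$, $B$, $\{1\}$, the pivots and all the sets $\iota_P(F_P)$.

At a point $\iota_P(t)$ justified by a split, use the witness $u$ given by the model. At a point justified by a move, use $u=-t/(o-\iota_P(0))$, so that $o'=o$. These pairs $(t,u)$ are bounded uniformly over all models as $\beta\to0$. For small $\beta$, each of these bets is therefore close enough to $T_0$ for Claim 2(b) to apply. By (10) and (11), the payload lands in $F$.

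The second and third groups supply bets at the remaining points of $F$. Lemma 5 gives (b).

**Step 4: proof of (a), (c) and (d).** Define

$$d_P(t)=\inf\big\{|\iota_P(t)-s|+D(s):\ s\text{ lies in the cell of }x_P\big\}.$$

This function is Lipschitz, satisfies (a), and is at least $\beta|t|-100\zeta$. The last bound gives $|t|\le C$ in (c).

A tight bet keeps a source or payload point in $U$ inside its own cell. Tight bets of all other templates have sources bounded away from $U$. Thus Lemma 6, applied in a cell, produces a bet whose template has its source in that cell.

The cell of a pivot $o$ contains only one source, that of its type (I) template. By Lemma 3, a tight bet of this template has $S\ge|To-o|/(8\rho)$. Hence, for $o'$ in this cell,

$$D(o')=O(\epsilon)\quad\Longrightarrow\quad o'=o+O(\epsilon).\tag{12}$$

The same argument at $\iota_O(0)$ proves (c) for $P=O$.

Now let $P\ne O$ and $d_P(t)\le\epsilon$. Lemma 6 gives a tight bet $T_{t',u}\circ T_0$ of a split or move with head $P$. It has $t'=t+O(\epsilon)$, and $D=O(\epsilon)$ at all its landing points.

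- For a move, (11) and (12) give $d_R(\alpha t+\delta)=O(\epsilon)$.
- For a split, (10) gives $d_{E_i}(t+(x_{E_i}-x_P)u)=O(\epsilon)$ for every $i$.

Applying the conclusion for splits once, and the conclusion for moves twice, proves (c).

In (d), the regret equals $\Delta(T)\ge\gamma S(T)$, by (b). Inequality (9) forces the bet to be tight, and (8) gives $D=O(\epsilon)$ at its landing points. The preceding argument applies to this bet. ∎

### 4.3 Analysis of the Simulation

For a finite or infinite binary sequence $b$, put $\langle b\rangle=\sum_{i\ge1}b_i8^{-i}$. Let $\mathcal K$ be the Cantor set of all these numbers. A configuration $c$ with stacks $b,b'$ has the code

$$t_c=\langle b\rangle+2\langle b'\rangle\in[0,3/7].$$

For $x,y,x',y'\in\mathcal K$,

$$|x-x'|+|y-y'|\le4\,\big|(x+2y)-(x'+2y')\big|.\tag{13}$$

Indeed, suppose the pairs of digits first differ at index $i$. The left side is then at most $\frac{16}78^{-i}$, and the absolute value on the right is at least $\frac478^{-i}$.

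The rule system of a machine has the predicates $O$, $K$ and one $P_q$ for each state $q$. Its rules are as follows.

- For $i\in\{0,1\}$: $\ K(t)\Leftarrow K(8t-i+u)\wedge O(u)$.
- For an existential state $q$ and each successor $q'$: $\ P_q(t)\Leftarrow P_{q'}(t+u)\wedge O(u)$.
- For a universal state $q$ with successors $q',q''$: $\ P_q(t)\Leftarrow P_{q'}(t+u)\wedge P_{q''}(t+2u)\wedge O(u)$.
- For a deterministic instruction that replaces the top bits $i,i'$ by $e,e'$ and passes from $q$ to $q'$, with $f=8t-i-2i'-2u$:

$$P_q(t)\Leftarrow K(f)\wedge K(u)\wedge P_{q'}\Big(\langle e\rangle+8^{-|e|}f+2\langle e'\rangle+2\cdot8^{-|e'|}u\Big).$$

Pairwise independence holds in the last rule because $|e|\ne|e'|$. One model has $F_K=\mathcal K$ and takes $F_{P_q}$ to be the codes of the surviving configurations in state $q$. Its witness $u$ is the code of the popped second stack in the last rule, and $0$ in the others. We apply Proposition 7 to this system.

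**Lemma 8 (Rejection gap).** *If a configuration $c$ in state $q$ rejects within $h$ steps, then $d_{P_q}(t_c)\ge2^{-O(h+1)}$.*

*Proof.* By Proposition 7(c) and the Lipschitz property, there are constants $\epsilon_0>0$ and $C_1\ge8$ such that $d_K(t)\le\epsilon\le\epsilon_0$ implies $|t|\le C$ and $d_K(8t-i)\le C_1\epsilon$ for some bit $i$. If $C_1^k\epsilon\le\epsilon_0$, iterating $k$ times puts $t$ within $C8^{-k}$ of $\mathcal K$. With $\nu=\log8/\log C_1\le1$, we obtain

$$d_K(t)\le\epsilon\le\epsilon_0\quad\Longrightarrow\quad\operatorname{dist}(t,\mathcal K)=O(\epsilon^\nu).\tag{14}$$

To avoid losing the exponent $\nu$ at every step, we track the error in the code separately from $d_{P_q}$. Define

$$\Phi(c)=\inf_t\max\big\{|t-t_c|,\ d_{P_q}(t)^\nu\big\}.$$

Suppose $\Phi(c)<\tau$ for a sufficiently small $\tau$, and choose $t$ that witnesses this. Proposition 7(c) gives a rule and a number $u$ for which all premises have $d=O(\tau^{1/\nu})$. In particular, $q$ is not rejecting.

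If $q$ is existential or universal, then $u=O(\tau)$. So $\Phi=O(\tau)$ at one successor or at both successors, respectively.

If $q$ is deterministic, (14) gives $x,y\in\mathcal K$ with $f=x+O(\tau)$ and $u=y+O(\tau)$. Hence

$$\frac{i+x}8+2\,\frac{i'+y}8=t_c+O(\tau).$$

By (13), $(i+x)/8$ and $(i'+y)/8$ are within $O(\tau)$ of the codes of the true stacks. For small $\tau$, the bits $i,i'$ are therefore the true top bits. The argument of $P_{q'}$ is then within $O(\tau)$ of the code of the true successor, so that successor has $\Phi=O(\tau)$.

Induction on $h$ now gives a constant $C_2$ with $\Phi(c)\ge C_2^{-(h+1)}$ whenever $c$ rejects within $h$ steps. Taking $t=t_c$ finishes the proof. ∎

We return to the original units, in which the target is $1$.

**Theorem 9 (Universality).** *Let $0<\gamma\le1$ be rational. For every machine there are a casino with at most seven outcomes per game, a rational affine function $L$, an integer $C$, and a polynomial-time map from configurations $c$ to rational capitals $s_c$, with the following properties. Put $\epsilon_h=2^{-C(h+1)}$.*

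*(a) If $c$ survives, then $v(s_c)=L(s_c)$, and an optimal bet exists at $s_c$.*

*(b) If $c$ rejects within $h$ steps, then $v(s_c+\epsilon_h)\le L(s_c)-\epsilon_h$.*

*(c) Each existential state has two games, one for each successor. If $c$ is existential and survives, every optimal bet at $s_c$ uses one of these games, and the corresponding successor survives. If also $\gamma<1$, every bet at $s_c$ with regret at most $\epsilon_h$ uses one of them, and the corresponding successor does not reject within $h$ steps.*

*Proof.* Put $s_c=\iota_{P_q}(t_c)/N$ and $L(s)=L_1(Ns)/W(N)$. When $Ns\in U$, we have $L(s)-v(s)=D(Ns)/W(N)$. Part (a) is Proposition 7(b).

For (b), Lemma 8 and the Lipschitz property give $d_{P_q}\ge2^{-O(h+1)}$ on an interval of radius $2^{-O(h+1)}$ about $t_c$. By Proposition 7(a), $L-v$ has a lower bound of the same form near $s_c$. As $L$ is affine, a large enough $C$ gives (b).

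For (c), Proposition 7(d) shows that a bet with small regret at most $\epsilon$, optimal if $\gamma=1$, selects the rule of some successor $q'$. The premise $O(u)$ gives $u=O(\epsilon)$, so $d_{P_{q'}}(t_c)=O(\epsilon)$. Compare this with Lemma 8. For an optimal bet, $\epsilon$ can be taken arbitrarily small. ∎

**Theorem 10.** *For every rational $0<\gamma\le1$ there is a casino, whose games have at most seven outcomes, with the following properties.*

- *It is undecidable whether $v(s)\ge r$ for given rationals $s$ and $r$.*
- *There is a computable sequence of rational capitals, each admitting an optimal bet, on which no algorithm always names the game of an optimal bet.*
- *Given a rational $s$ and $k$ in unary, approximating $v(s)$ within $2^{-k}$ is PSPACE-hard. If $\gamma<1$, this can be done in polynomial space, and finding a bet with regret at most $2^{-k}$ is also PSPACE-hard.*

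*Proof.* Apply Theorem 9 to the disjoint union of the following three machines.

The first simulates a given program and rejects if it halts. Then $v(s_c)\ge L(s_c)$ exactly when the program runs forever.

The second reads a program index $k$ and existentially chooses a bit $i$. It runs program $k$ on input $k$, and rejects exactly when the output is $i$. At least one choice survives, so an optimal bet exists at the starting capital. By Theorem 9(c), an algorithm naming an optimal game would give a total computable function $i(k)$ such that program $k$ on input $k$ does not output $i(k)$. This fails when $k$ is an index of that function.

The third evaluates quantified Boolean formulas, a PSPACE-complete problem that alternating machines decide in polynomial time (Chandra et al., 1981). True formulas survive, and false formulas reject within a polynomial number $h$ of steps. An approximation of $v(s_c)$ within $\epsilon_h/4$ distinguishes the two cases. Proposition 1 gives the upper bound.

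Finally, give the third machine an existential state that chooses between evaluating a formula and evaluating its negation. Exactly one choice survives. When $\gamma<1$, Theorem 9(c) shows that any bet with regret at most $\epsilon_h$ identifies it. ∎

**Corollary 11.** *In this casino, suppose that for every $k$ there is a ReLU network $\bar v_k$ with rational weights, described by $k^{O(1)}$ bits, such that $\int_0^1|v-\bar v_k|\le2^{-k}$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* Fix a formula length, and let $h$ be the corresponding time bound. Choose $k=O(h+1)$ with $2^{-k}\le\epsilon_h^2/20$, and use $\bar v_k$ as advice.

On $[s_c,s_c+\epsilon_h]$, Theorem 9 and monotonicity give $v\ge L(s_c)$ for a true formula, and $v\le L(s_c)-\epsilon_h$ for a false one. By Markov's inequality, a uniformly random point of this interval has $|v-\bar v_k|\le\epsilon_h/4$ with probability at least $4/5$.

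The network has Lipschitz constant $2^{k^{O(1)}}$. Rounding the point to polynomially many bits therefore changes the output by at most $\epsilon_h/8$. The network can be evaluated exactly in polynomial time, and comparing its output with $L(s_c)-\epsilon_h/2$ decides the formula with bounded error. Repetition and fixing the random bits as further advice give polynomial-size circuits (Adleman, 1978). ∎

## 5 Conclusion and Future Works

A finite list of unfavorable games is enough to make the value function of the Gambler's problem carry out arbitrary computations. The efficient formula and the explicit optimal policy known for the coin therefore have no general counterpart for finite casinos. The first conclusion assumes $\mathrm P\ne\mathrm{PSPACE}$, and the second is unconditional.

Our casino is specially designed, with many games and extreme odds, and we make no claim about typical casinos. We have not determined whether a single game suffices, whether the results hold when overshooting is forbidden, or whether Proposition 1 extends to $\gamma=1$.

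## References

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

T. Brázdil, T. Chen, V. Forejt, P. Novotný, and A. Simaitis. Solvency Markov decision processes with interest. arXiv:1310.3119, 2013.

A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28, 1981.

K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.

L. Dubins and L. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

G. Feng and H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248, 2024.

Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine, and J. Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.

D. Heath, W. Pruitt, and W. Sudderth. Subfair red-and-black with a limit. *Proceedings of the AMS*, 35, 1972.

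A. Jeż and A. Okhotin. Complexity of equations over sets of natural numbers. *Theory of Computing Systems*, 48, 2011.

S. Klugman. Discounted and rapid subfair red-and-black. *Annals of Statistics*, 5, 1977.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

P. Liberatore. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21, 2004.

C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31, 1985.

J. Schweinsberg. Improving on bold play when the gambler is restricted. *Journal of Applied Probability*, 42, 2005.

H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

B. Wang, S. Li, J. Li, and S. O. Chan. The Gambler's problem and beyond. *ICLR*, 2020.

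H. Zhu, B. Huang, and S. Russell. On representation complexity of model-based and model-free reinforcement learning. *ICLR*, 2024.
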